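# Certain Answers over Unknown Rational Convex Polygons in RDF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In RDF$^i$ an unknown region stands for a literal, and the spatial literals are convex polygons with rational vertices. We show that under this semantics certain answers cannot be computed, even if the only spatial predicate is "lies strictly inside". We then classify all languages obtained by merging RCC-8 relations, with polygon constants and Boolean global constraints. Exactly two are maximal among the decidable ones: RCC-5 and a twin of it. The undecidability results use the recent theorem that $\mathbb Z$ is Diophantine in $\mathbb Q$.

## 1. INTRODUCTION

RDF$^i$ [11, 12] carries the conditional tables of [8] over to RDF. A triple may have an unknown value, called an *e-literal*, as its object, and constraints record what is known about such values. The running example of [11] is a fire whose extent lies strictly inside a given rectangle. It is written in PCL, which combines the topological relations of RCC-8 [14] with constants for convex polygons.

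A possible world of an RDF$^i$ database is an ordinary RDF graph. In each world, the extent of the fire must therefore be something that can be *written down* as a literal, namely a convex polygon with rational coordinates. The spatial complexity bounds of [11], however, come from algorithms whose variables range over arbitrary regions.

We ask what it costs that unknown regions must be writable. For which spatial vocabularies can certain answers still be computed?

### 1.1 Contributions

First, we show that the predicate of the running example, NTPP ("strictly inside"), is enough for undecidability. This holds for a fixed query, and for databases in which every e-literal occurs in one triple and is only known to lie strictly between two given triangles (Theorem 6.1). If negated NTPP constraints are allowed, there is one fixed database for which no algorithm decides whether the fire is certainly strictly inside a given triangle (Theorem 6.2).

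Second, we settle decidability for every language obtained by merging RCC-8 relations while keeping equality (Theorem 6.3). Certain answers are computable exactly when the language identifies tangential with non-tangential parts, and identifies external contact with either disjointness or overlap. The data complexity is then in $\forall\mathbb R\subseteq\mathrm{PSPACE}$. In all other cases the problem is $\Pi^0_1$-complete.

Our lower bounds encode rational solutions of polynomial equations and then apply [2]. The known encoding of algebra by touching convex regions [6] uses closed containment and external contact, and neither is available to us. We replace them by a pair of triangles. A vertex of one is held inside a parabola and an edge of the other is held outside it, so that making them meet determines both triangles up to one parameter.

Sections 2 and 3 define the languages and the problem. Section 4 develops arithmetic from strict containment, and Section 5 transfers it to other languages. Section 6 states the main theorems. Related and future work are discussed in Sections 7 and 8. All proofs are in the Appendix.

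## 2. CONSTRAINT LANGUAGES

A *polygon* is a compact convex polygon in the plane with non-empty interior and rational vertices. We identify a literal with the polygon it denotes. Two polygons $X,Y$ stand in exactly one of the eight relations of RCC-8:

- DC: they are disjoint.
- EC: they meet, but their interiors do not.
- PO: their interiors meet and neither contains the other.
- EQ: they are equal.
- NTPP: $X\subseteq\operatorname{int}Y$.
- TPP: $X\subsetneq Y$ and $X$ meets $\partial Y$.
- The converses of NTPP and TPP.

The relation is the same whether it is evaluated in $\mathbb Q^2$ or in $\mathbb R^2$. We work in $\mathbb R^2$.

[11] requires a constraint language to have equality, and requires negated constraints to be disjunctions of constraints. The following languages meet both requirements.

DEFINITION 2.1. *A* coarsening *is an equivalence relation $\sim$ on the eight relations that is preserved by taking converses and in which EQ forms a class by itself. The language $\mathrm{PCL}_\sim$ has all polygons as constants. For each class it has a predicate $[\rho]$, denoting the union of the relations equivalent to $\rho$.*

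Up to Boolean combinations and exchange of arguments, every set of unions of RCC-8 relations that includes EQ is the vocabulary of exactly one $\mathrm{PCL}_\sim$.

DEFINITION 2.2. *A coarsening is* tame *if $\mathrm{TPP}\sim\mathrm{NTPP}$ and, in addition, $\mathrm{EC}\sim\mathrm{DC}$ or $\mathrm{EC}\sim\mathrm{PO}$.*

EXAMPLE 2.3. *There are two finest tame coarsenings. Both merge TPP with NTPP, and likewise their converses. The first merges EC with DC and is RCC-5. The second merges EC with PO, and we call it RCC-5′. The coarsening generated by NTPP and EQ is not tame.*

## 3. DATABASES AND CERTAIN ANSWERS

We recall Sections 3 and 4 of [11]. A *database* is a pair $D=(G,\phi)$. Here $G$ is a finite set of triples, possibly with e-literals as objects, each carrying a conjunction of constraints as its condition. The *global constraint* $\phi$ is a Boolean combination of constraints. We omit conditions equal to *true*.

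A *valuation* $v$ maps e-literals to constants. The graph $v(G)$ consists of the images of the triples whose conditions $v$ satisfies. The set $Rep(D)$ contains the RDF graphs that include $v(G)$ for some $v$ satisfying $\phi$. We call $D$ *consistent* if such a $v$ exists.

Let $\mathcal Q$ be the class of CONSTRUCT queries without blank nodes in their templates whose patterns either use only AND, UNION and FILTER or are well-designed. Filters may use the constraints of the language, equality and *bound*.

DEFINITION 3.1. *The* certainty problem $CERT(q,H,D)$ *asks whether the RDF graph $H$ is contained in the answer to $q$ on every graph of $Rep(D)$.*

Queries in $\mathcal Q$ are monotone [11, Proposition 6.5]. Hence $CERT(q,H,D)$ fails exactly when some valuation $v$ satisfies $\phi$ and $H\not\subseteq[\![q]\!]_{v(G)}$. The valuations of the e-literals of $D$ can be enumerated, so the problem is in $\Pi^0_1$.

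EXAMPLE 3.2. *Suppose the squares $[0,1]^2$ and $[4,5]\times[0,1]$ lie strictly inside an unknown region. Then $[2,3]\times[0,1]$ certainly does too, although this is not entailed over arbitrary regions.*

Theorem 7.6 of [11] expresses certainty by a universal sentence. The example shows that, for PCL, the quantifiers of that sentence must range over polygons if it is to agree with the definition of $Rep$. We follow the definition of $Rep$ throughout.

## 4. ARITHMETIC FROM STRICT CONTAINMENT

We write $U\trianglelefteq W$ for $\neg(U\ \mathrm{NTPP}\ W)$, that is, for $U\not\subseteq\operatorname{int}W$. Distances between polygons are Hausdorff distances.

DEFINITION 4.1. *A pair of polygons $(U_0,W_0)$ is a* contact *if $U_0\subseteq W_0$ and $U_0\cap\partial W_0$ is a single point that is not a vertex of $W_0$. A* network *is a finite directed graph whose nodes are variables and constants. Every node has a* nominal *polygon, which for a constant is its value. The nominal polygons along every arc must form a contact.*

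DEFINITION 4.2. *An* $\varepsilon$-solution *of a network assigns to each variable a polygon within $\varepsilon$ of its nominal polygon, so that $U\trianglelefteq W$ for every arc $(U,W)$. It is* tight *if $U\ \mathrm{TPP}\ W$ for every arc.*

The polygons of a solution may have any number of vertices. We use two kinds of arcs between a variable $U$ and a constant.

- Let a line $\ell$ support $U_0$ at a single vertex. A *wall* $\ell$ is an arc from $U$ to a constant that has an edge on $\ell$. For small $\varepsilon$ it forces $U$ to meet $\ell$, necessarily near that vertex.
- Let $o$ be a rational point in the relative interior of an edge of $U_0$. A *pivot* $o$ is an arc to $U$ from a triangle with one vertex $o$ and two vertices in $\operatorname{int}U_0$. For small $\varepsilon$ it says exactly that $o\notin\operatorname{int}U$.

Put $r=t/(3-2t)$ and consider the triangles

$$X(t)=\operatorname{conv}\{(2t,t^2),\ (\tfrac12,\tfrac{1+4t}{32}),\ (-\tfrac12,\tfrac{1-4t}{32})\},$$

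$$Y(t)=\operatorname{conv}\{(1+t,t),\ (-1+t,-t),\ (7+3r,8+5r)\}.$$

The *base network* has variables $X,Y$ with nominal polygons $X(0),Y(0)$. It has the arc $(X,Y)$ and the following walls and pivots.

| Variable | Walls | Pivots |
|---|---|---|
| $X$ | $x=\pm\frac12$ | $(\pm\frac14,\frac1{64})$, $(0,\frac1{32})$ |
| $Y$ | $y=x-1$, $\ y=-x-1$, $\ 5x-3y=11$ | $(4,4)$, $(5,6)$ |

LEMMA 4.3. *For small $\varepsilon$, every $\varepsilon$-solution of the base network is $(X(t),Y(t))$ for a small rational $t$. Conversely, for every $\varepsilon>0$, all sufficiently small rational $t$ give tight $\varepsilon$-solutions.*

Rational affine images of the base network provide two kinds of moving parts. Each part is always used together with its own copy of the whole base network.

*Beams.* One edge of $Y(t)$ rotates about $(4,4)$, with direction $(3-t,4-t)$. Take an image so large that the other two edges miss $\Omega=[-10,10]^2$. The slope of the rotating edge is a non-constant Möbius function of $t$ with rational coefficients, so we may use it to reparametrize. We obtain families $B(t)$ and $B'(t)$, for small $t$, that agree on $\Omega$ with half-planes:

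$$B(t):\ y\le 2+tx,\qquad B'(t):\ y+3\ge(1+t)(x-3).$$

We call the image that produces $B$ the *beam network*. We write $A(t)$ for the image of $X$ that accompanies $B(t)$.

*Needles.* Let $p\ne p'$ be rational points, and let $d$ be a rational vector not parallel to $pp'$. Map the upper vertices of $X(0)$ to $p,p'$ and the vertical unit vector to a small multiple of $d$. We obtain a thin triangle with *tips* $p+sd$ and $p'-sd$, where $s$ is a small rational parameter.

Suppose $p$ lies in the relative interior of an edge of $W_0$ and $p'\in\operatorname{int}W_0$. Then a sufficiently thin needle forms a contact with $W_0$. The arc says that $p+sd\notin\operatorname{int}W$, and it is tight when $p+sd\in\partial W$. The same holds with the roles of the tips exchanged.

DEFINITION 4.4. *A network with distinguished beams $P_1,\dots,P_k$* realizes *a relation $R\subseteq\mathbb Q^k$ if the following hold.*

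1. *For small $\varepsilon$, every $\varepsilon$-solution has $P_i=B(t_i)$ with $(t_1,\dots,t_k)\in R$.*
2. *For every $\varepsilon>0$, every sufficiently small tuple of $R$ arises in this way from a tight $\varepsilon$-solution.*

LEMMA 4.5. *The relations $t_2=t_1/(1-t_1)$ and $t_1+t_2=t_3$ are realized by networks.*

These networks only handle small numbers. The next lemma shows that this is enough.

LEMMA 4.6. *For every $\delta>0$ there is a rational $c\in(0,\delta]$ with the following property. From $f\in\mathbb Z[t,x_1,\dots,x_m]$ one can compute a system $\Sigma_f$ of equations of the forms $x+y=z$, $y=x/(1-x)$ and $x=c$, having $t$ among its variables, such that:*

1. *in every rational solution of $\Sigma_f$, the polynomial $f(t,\cdot)$ has a rational zero;*
2. *if $t$ is rational, $|t|\le c$ and $f(t,\cdot)$ has a rational zero, then $t$ extends to a rational solution of $\Sigma_f$ with all values in $[-\delta,\delta]$.*

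We use the following result of Bhargava and Burungale [2, Corollary 1.2(1)].

THEOREM 4.7. *Every recursively enumerable subset of $\mathbb Q$ has the form $\{t \mid f(t,\cdot)\text{ has a rational zero}\}$ for an integer polynomial $f$.*

Fix a $\Sigma^0_1$-complete set $S$ of positive integers.

PROPOSITION 4.8. *There are a finite set $\mathcal N$ of polygons and an $\varepsilon_0>0$, small enough for Lemma 4.3 to apply to the beam network, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there are a rational $c>0$ and a network with two beams $P,P_c$ such that:*

1. *all nominal polygons are in $\mathcal N$, and those of variables are triangles;*
2. *every $\varepsilon_0$-solution with $P_c=B(c)$ has $P=B(c/n)$ for some $n\in S$;*
3. *for every $n\in S$ there is a tight $\varepsilon$-solution with $P_c=B(c)$ and $P=B(c/n)$;*
4. *for rational $|t|\le c$, the pair $(A(t),B(t))$ is an $\varepsilon$-solution of the beam network.*

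## 5. EXPRESSING NETWORKS IN OTHER LANGUAGES

With NTPP, a variable is kept near its nominal polygon by enclosing it between two constants. A language that is not tame may have no such predicate. For instance, it may only tell whether two polygons touch externally. The next two lemmas cover all cases. Their existential quantifiers range over polygons, and the quantified variables will become additional e-literals.

LEMMA 5.1. *Let $\sim$ be a coarsening that is not tame, $X_0$ a polygon and $\varepsilon>0$. There is an existential $\mathrm{PCL}_\sim$-formula $\mathrm{Near}(X)$ that holds for all polygons sufficiently close to $X_0$, and only for polygons within $\varepsilon$ of $X_0$.*

LEMMA 5.2. *Let $\sim$ be a coarsening that is not tame and $(U_0,W_0)$ a contact. There is an existential $\mathrm{PCL}_\sim$-formula $\mathrm{Arc}(U,W)$ such that, for all polygons $U,W$ sufficiently close to $U_0,W_0$,*

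$$U\ \mathrm{TPP}\ W\ \Longrightarrow\ \mathrm{Arc}(U,W)\ \Longrightarrow\ U\trianglelefteq W.$$

## 6. CERTAIN ANSWER COMPUTATION

Let $H_0$ consist of one triple of IRIs. Let $q_0$ have template $H_0$ and pattern

```
((?A, geometry, ?U) AND (?A, next, ?B) AND (?B, geometry, ?W))
FILTER (?U NTPP ?W)
```

It asks whether some region lies strictly inside one of its successors.

THEOREM 6.1. *$CERT(q_0,H_0,D)$ is $\Pi^0_1$-complete for PCL databases. This holds even for consistent databases with a fixed number of e-literals, each occurring in one triple, whose only constraints are*

$$T^-_u\ \mathrm{NTPP}\ u\ \wedge\ u\ \mathrm{NTPP}\ T^+_u$$

*for each e-literal $u$, where $T^-_u$ and $T^+_u$ are constant triangles.*

The next theorem fixes the database and varies one constant of the query. For a triangle $T$, let $q_T$ have template $\{(?F,\text{type},\text{Fire})\}$ and pattern $(?F,\text{occurredIn},?R)$ FILTER $(?R\ \mathrm{NTPP}\ T)$.

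THEOREM 6.2. *There is a consistent database $D$, with the single triple* (fire1, occurredIn, _R1) *and a conjunction of NTPP constraints and negated NTPP constraints, for which the following problem is $\Pi^0_1$-complete: given $T$, is* (fire1, type, Fire) *a certain answer to $q_T$ over $D$?*

Our main result is the classification. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ is the class of their complements. Both lie in PSPACE [3].

THEOREM 6.3. *Let $\sim$ be a coarsening, and let databases and queries use $\mathrm{PCL}_\sim$.*

*a) If $\sim$ is tame, the data complexity of the certainty problem is in $\forall\mathbb R$ for every $q\in\mathcal Q$. For RCC-5 and for RCC-5′ it is $\forall\mathbb R$-complete for some $q\in\mathcal Q$.*

*b) If $\sim$ is not tame, the certainty problem is $\Pi^0_1$-complete. This holds for a fixed query with one triple pattern, a fixed $H$, and consistent databases with a fixed number of e-literals.*

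Theorem 4.7 is used only to choose the polynomial $f$. Without it, the same constructions reduce Hilbert's tenth problem over $\mathbb Q$ to the complement of the certainty problem in Theorems 6.1 and 6.3(b), with no bound on the number of e-literals.

## 7. RELATED WORK

[10] introduces polygon constants, called landmarks, into qualitative constraint networks. [9] shows that basic RCC-8 networks with landmarks are NP-complete. The variables in both papers range over arbitrary regions. [11] uses [10] to derive an EXPTIME bound for the RCC-5 fragment of PCL. Theorem 6.3(a) gives the exact complexity of that fragment when the values are literals.

The closest earlier work is [6]. It shows that RCC-8 networks over *real* convex regions in the plane are decidable and as hard as real algebraic constraints, already with external contact and proper parthood. Replacing regions by hulls of witness points, as our upper bound does, follows the approach of that paper. [15] proves $\exists\mathbb R$-hardness for intersection graphs of convex sets, and [16] studies convex realizability of RCC-8 fragments in every dimension.

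[18] connects rational realizability of point configurations with Hilbert's tenth problem over $\mathbb Q$, which has since been answered negatively in [13] and [2]. For the full RCC-8 vocabulary, undecidability is therefore what [6] and [18] together would suggest. To our knowledge, the results for strict containment alone and the classification are new.

Encoding numbers by points that slide on segments, and reducing to addition and inversion on a bounded range, are techniques of [1, 7]. The conics traced by our base triangles are instances of the theorems of Pascal and Brianchon [5]. The Pell equation in the proof of Lemma 4.6 follows R. Robinson's reduction of rational to homogeneous Diophantine problems (see [17]). Describing a region by an inner and an outer bound, as in Theorem 6.1, is the egg-yolk model of [4].

## 8. FUTURE WORK

Three questions remain: 1) the least number of e-literals for which certainty is undecidable, 2) the exact complexity for the tame coarsenings other than the two finest, and 3) the classification when constraints may not mention constants.

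# APPENDIX

Sections A, B and C contain the proofs for Sections 4, 5 and 6 respectively.

We repeatedly use a standard fact: a compact subset of $\operatorname{int}W_0$ lies in $\operatorname{int}W$ for every convex $W$ sufficiently close to $W_0$. In particular, if $(U_0,W_0)$ is a contact and $U,W$ approach $U_0,W_0$, then all points of $U\setminus\operatorname{int}W$ approach the contact point.

## A. PROOFS FOR SECTION 4

### A.1 Proof of Lemma 4.3

Let $(X,Y)$ be an $\varepsilon$-solution with $\varepsilon$ small.

*The outer polygon.* By its walls, $Y$ contains points

$$\mathbf a=(1+a,a),\qquad \mathbf b=(-1+b,-b),\qquad \mathbf v=(7+3r,8+5r)$$

with $a,b,r$ small real numbers. The pivots are not interior to $Y$, so they are not interior to the triangle $\mathbf{abv}$. Each pivot is strictly on the inner side of two of its edges. Hence $(4,4)$ is on or beyond $\mathbf{av}$, and $(5,6)$ is on or beyond $\mathbf{bv}$. As determinants, these conditions read

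$$(3+3r)(4-a)-(4+5r)(3-a)=a(1+2r)-3r\le0,$$

$$(2+3r)(6+b)-(2+5r)(6-b)=4\bigl(b(1+2r)-3r\bigr)\ge0.$$

Put $t=3r/(1+2r)$, so that $r=t/(3-2t)$. Then $a\le t\le b$.

Let $L_t$ be the line $y=tx-t^2$. It touches the parabola $4y=x^2$ at $(2t,t^2)$ and otherwise lies below it. The function $y-tx+t^2$ has value $(1-t)(a-t)\le0$ at $\mathbf a$ and value $-(1+t)(b-t)\le0$ at $\mathbf b$. So the segment $\mathbf{ab}$ lies on or below $L_t$.

The arc $(X,Y)$ gives a point $z\in X\setminus\operatorname{int}Y$ near the origin. It lies on or below $\mathbf{ab}$, and therefore on or below $L_t$ and the parabola.

*The inner polygon.* For this step only, rescale by $(x,y)\mapsto(4x,64y)$. The parabola becomes $y=x^2$, the walls of $X$ become $x=\pm2$, and its pivots become $(0,2)$, $(1,1)$ and $(-1,1)$. Write $z=(\xi,\eta)$, so that $\eta\le\xi^2$.

By its walls, $X$ contains points $(2,2+\alpha)$ and $(-2,2-\beta)$ with $\alpha,\beta$ small. The three pivots are not interior to the triangle spanned by these two points and $z$. This gives, respectively,

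$$\alpha\le\beta,\qquad (1-\xi)(\alpha-\xi)\ge\xi^2-\eta,\qquad (1+\xi)(\xi-\beta)\ge\xi^2-\eta .$$

Thus $\xi\le\alpha\le\beta\le\xi$. All three numbers are equal, and $\eta=\xi^2$.

*Conclusion.* The point $z$ lies on the parabola and on or below $L_t$. So $z=(2t,t^2)$ in the original coordinates, and $\xi=8t$. Since $z$ also lies on or below $\mathbf{ab}$, with abscissa strictly between those of $\mathbf b$ and $\mathbf a$, both endpoints lie on $L_t$. Hence $a=b=t$.

We have shown that $X\supseteq X(t)$ and $Y\supseteq Y(t)$. Every edge of these triangles has a pivot in its relative interior. A line supporting the polygon at that pivot must contain the edge. Hence $X=X(t)$ and $Y=Y(t)$. The number $t$ is rational because the vertices of $Y$ are.

*Converse.* For $X(t)$ and $Y(t)$, all the inequalities above are equalities. So every arc has a vertex of its source on an edge of its target. For small $t$, the other vertices of the source remain interior to the target. All arcs are therefore tight. □

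### A.2 Proof of Lemma 4.5

We combine networks by identifying distinguished beams and keeping all other variables separate. The relations they impose are then conjoined. All parameters tend to $0$ with $\varepsilon$.

*Ties.* Take beams $B(t)$ and $B'(t')$, a number $k\in\{2,3\}$, and non-zero rationals $\lambda,\lambda'\in[-1,1]$. Add a needle with

$$p=(\lambda,2),\qquad p'=(3+\lambda',-3+\lambda'),\qquad d=(k,1),$$

and arcs from it to both beams. Each of $p,p'$ lies on the rotating edge of one nominal beam and in the interior of the other. The two arcs say

$$s\ge t(\lambda+ks),\qquad \lambda'-s\le(1+t')(\lambda'-ks),$$

that is,

$$\frac{\lambda t}{1-kt}\ \le\ s\ \le\ \frac{\lambda't'}{k-1+kt'}.$$

A second needle, with $(-\lambda,-\lambda')$ in place of $(\lambda,\lambda')$, gives the opposite inequality between the two fractions. So the fractions are equal. Conversely, when they are equal, both needles can be placed tightly.

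This relation is a Möbius bijection that matches $t=0$ with $t'=0$. For non-zero values put $z=1/t$ and $z'=1/t'$. The relation becomes

$$\mathrm{Tie}_{k,\alpha}:\qquad z=k+\alpha\Bigl(z'+\frac{k}{k-1}\Bigr),$$

where $\alpha=\lambda(k-1)/\lambda'$ can be any non-zero rational. We need three instances.

- $\mathrm{Tie}_{2,-1}$ says $z=-z'$, so $t'=-t$.
- Tie $t_1$ and $t_2$ to a common $t'$ by $\mathrm{Tie}_{2,4}$ and $\mathrm{Tie}_{3,4}$. Then $z_1=4z'+10$ and $z_2=4z'+9$. This realizes $t_2=t_1/(1-t_1)$.
- Using $\mathrm{Tie}_{2,-10}$ and $\mathrm{Tie}_{3,10}$ instead gives $z_1=-10z'-18$ and $z_2=10z'+18$. This realizes $t_2=-t_1$.

*Addition.* Take beams $B(t_1)$, $B(t_2)$, $B(t_3)$ and $B'(t')$, with $t'=-t_3$ enforced by a tie. Add a variable $Z$ with nominal triangle $\operatorname{conv}\{(0,4),(\pm4,-4)\}$ and four walls, $x=\pm4$ and $y=4\pm x$. Let $g^+$ and $g^-$ be the upper and lower boundary functions of $Z$. They are concave and convex respectively, and the vertical walls ensure that both are defined on $[-4,4]$.

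Add three needles with $d=(0,1)$, each with an arc to $Z$ and an arc to one beam.

| $p$ | $p'$ | Beam | The two arcs say |
|---|---|---|---|
| $(\frac12,2)$ | $(-2,0)$ | $B(t_1)$ | $s\ge t_1/2$, $\ g^+(-2)\le -s$ |
| $(\frac12,2)$ | $(2,0)$ | $B(t_2)$ | $s\ge t_2/2$, $\ g^+(2)\le -s$ |
| $(0,-4)$ | $(\frac52,-\frac72)$ | $B'(t')$ | $s\ge t'/2$, $\ g^-(0)\ge -4+s$ |

Let $L$ and $R$ be affine functions supporting $g^+$ at $-2$ and $2$, with slopes $l$ and $-m$. For small $\varepsilon$ we have $l,m\in(1,3)$. Let their graphs meet at $(\xi,4+\eta)$.

The polygon $Z$ lies in the wedge below both graphs. On this wedge, both $y-x$ and $y+x$ are largest at the apex. Since $Z$ meets the walls $y=4\pm x$, we get $\eta\ge|\xi|$. Therefore

$$L(0)+R(0)=8+2\eta+(m-l)\xi\ \ge\ 8.$$

It follows that

$$\begin{aligned}-8+t'\le 2g^-(0)&\le g^-(-4)+g^-(4)\le L(-4)+R(4)\\&=2g^+(-2)+2g^+(2)-L(0)-R(0)\le -t_1-t_2-8 .\end{aligned}$$

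So $t_1+t_2\le t_3$. If $t_1+t_2=t_3$, we get a tight solution by taking

$$Z=\operatorname{conv}\{(0,4),(-4,-4-t_1),(4,-4-t_2)\}$$

and needle parameters $t_1/2$, $t_2/2$, $t'/2$.

A second copy of this network, applied to beams carrying $-t_1,-t_2,-t_3$, gives the opposite inequality. The two copies together realize addition. □

### A.3 Proof of Lemma 4.6

*Products.* Write $\mu(x)=x/(1-x)$. Zero is defined by $o+o=o$, and negation by $x+x'=o$. Since $\mu$ is injective and $\mu(x)+\mu(-x)=2\mu(x^2)$, the equation $y=x^2$ is expressed by

$$\mu(x)+\mu(-x)=\mu(y)+\mu(y).$$

Then $z=xy$ is expressed by $(x+y)^2=x^2+y^2+z+z$. Every rational solution of the resulting system has $z=xy$.

The intermediate values tend to $0$ with $x$ and $y$. Choose $0<\delta_1\le\min(\delta,1/4)$ so that they lie in $[-\delta,\delta]$ whenever $|x|,|y|\le\delta_1$. Choose a rational $c$ with $0<c\le\delta_1^2/4$.

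*Scaling.* Rewrite $f=0$ as a system of equations $u=1$, $u+v=w$ and $uv=w$. Introduce a variable $e$ and, for each variable $u$, a variable $\hat u$ intended to equal $eu$. Replace the equations by

$$\hat u=e,\qquad \hat u+\hat v=\hat w,\qquad \hat u\hat v=e\hat w.$$

Keep the variable $t$ and add $\hat t=et$. Finally add

$$p^2=2q^2+e^2,\qquad p=c+r_1^2+r_2^2+r_3^2+r_4^2 .$$

Expanding all sums and products gives $\Sigma_f$.

*Part 1.* If $e=0$, then $p^2=2q^2$ forces $p=0$, which contradicts $p\ge c$. So $e\ne0$, and the numbers $\hat u/e$ solve the original system with the same value of $t$.

*Part 2.* Choose a rational $e\in(0,c)$ so small that $|eu|\le\delta_1$ for all values $u$ of a solution. The formulae

$$p=e\,\frac{1+2w^2}{1-2w^2},\qquad q=\frac{2ew}{1-2w^2}\qquad(0\le w<1/\sqrt2)$$

solve $p^2=2q^2+e^2$, and $p$ ranges over $[e,\infty)$. Hence some rational $w$ gives $c<p<2c$. By Lagrange's theorem, $p-c$ is a sum of four rational squares. All of $p,q,r_i$ have absolute value at most $\delta_1$, so all values of $\Sigma_f$ lie in $[-\delta,\delta]$. □

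### A.4 Proof of Proposition 4.8

We use three fixed networks: the beam network and the two networks of Lemma 4.5. Let $\mathcal N$ be the set of their nominal polygons. Choose $\varepsilon_0$ small enough for Lemma 4.3 and for condition 1 of Definition 4.4.

Given $\varepsilon$, choose $\delta$ so that all three networks have tight $\varepsilon$-solutions for all admissible rational parameters in $[-\delta,\delta]$. Take $c$ from Lemma 4.6. Only now apply Theorem 4.7, to the set $\{c/n\mid n\in S\}$, and obtain $f$.

We may assume that $\Sigma_f$ has a single equation of the form $x=c$. Take one beam for each variable of $\Sigma_f$. Let $P_c$ be the beam of that $x$, and $P$ the beam of $t$. For every other equation, attach a copy of the corresponding network.

Parts 1 and 4 hold by construction. Parts 2 and 3 follow from parts 1 and 2 of Lemma 4.6 respectively. □

## B. PROOFS FOR SECTION 5

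### B.1 Proof of Lemma 5.1

We start with a geometric fact.

LEMMA B.1. *Let $K\subseteq\Delta$ be polygons such that every edge of $\Delta$ contains an edge of $K$. Let $F$ consist of the midpoints of these edges of $K$ and all vertices of $K$. For every $\varepsilon>0$ there is $\eta>0$ with the following property. If the boundary of a polygon $W$ passes within $\eta$ of every point of $F$, then $W$ lies in the $\varepsilon$-neighbourhood of $\Delta$, and $K$ lies in the $\varepsilon$-neighbourhood of $W$.*

PROOF. The second claim holds for $\eta\le\varepsilon$ by convexity. Suppose the first fails for polygons $W_j$ with $\eta_j\to0$. By convexity, $W_j$ contains a point at distance exactly $\varepsilon$ from $\Delta$. Along a subsequence these points converge to some $z$.

The point $z$ is strictly beyond an edge of $\Delta$. The corresponding midpoint $m\in F$ is then interior to $\operatorname{conv}(K\cup\{z\})$. So a fixed disc around $m$ lies in $W_j$ for large $j$ in the subsequence. This contradicts the assumption that $\partial W_j$ approaches $m$. □

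Let $\mathrm{Diff}(U,U';X)$ be the quantifier-free formula saying that the relations of $U$ and of $U'$ to $X$ lie in different classes. We have:

(∗) *If $U,U'$ lie in a convex set $N$ and $\mathrm{Diff}(U,U';X)$ holds, then $\partial X$ meets $N$.*

Indeed, otherwise $N$ lies in $\operatorname{int}X$ or misses $X$, and the two relations are both NTPP or both DC.

By Lemma B.1 with $K=\Delta=X_0$, it suffices to solve the following task. Given an open disc $N$ meeting $\partial X_0$, find an existential formula that holds for all $X$ near $X_0$ and implies that $\partial X$ meets $N$.

Since $\sim$ is not tame, either (I) $\mathrm{TPP}\not\sim\mathrm{NTPP}$ or (II) $\mathrm{EC}\not\sim\mathrm{DC}$. Choose rational affine coordinates in which $N\supseteq[-5,5]^2$ and $X_0$ agrees on this square with $y\le0$ in case I, or with $y\ge0$ in case II. Put

$$K=\operatorname{conv}\{(\pm3,-2),(\pm2,-1)\},\qquad \Delta=\operatorname{conv}\{(\pm3,-2),(0,1)\}.$$

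Take $F$ and $\eta$ from Lemma B.1 for these polygons and $\varepsilon=1$. Note that $F\subseteq\partial K\cap\partial\Delta$. For each $b\in F$, choose two small triangles $c_b,c'_b$ in the disc of radius $\eta$ around $b$, as follows.

- In case I, $b\in c_b\subseteq K$ and $c'_b\subseteq\operatorname{int}K$.
- In case II, $c_b\cap\Delta=\{b\}$ and $c'_b\cap\Delta=\emptyset$.

Every polygon $W$ with $K\subseteq W\subseteq\Delta$ satisfies $\mathrm{Diff}(c_b,c'_b;W)$. The required formula is

$$\exists W\ \Bigl(\mathrm{Diff}(W,K;X)\ \wedge\ \bigwedge_{b\in F}\mathrm{Diff}(c_b,c'_b;W)\Bigr).$$

If it holds, then (∗) and Lemma B.1 give $W\subseteq N$. Applying (∗) again shows that $\partial X$ meets $N$.

Conversely, let $X$ be close to $X_0$. We take $W=\operatorname{conv}(K\cup\{p\})$ for a rational point $p\in\Delta$.

- In case I, $K\subseteq\operatorname{int}X$ and $(0,1)\notin X$. Let $p$ be the point of $\partial X$ between $(0,-1)$ and $(0,1)$. Then $W\ \mathrm{TPP}\ X$ and $K\ \mathrm{NTPP}\ X$.
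- In case II, $K\cap X=\emptyset$ and $(0,1)\in\operatorname{int}X$. Let $p$ be a lowest vertex of $X\cap\Delta$. It lies above $K$, so $W\cap X=\{p\}$. Then $W\ \mathrm{EC}\ X$ and $K\ \mathrm{DC}\ X$.

In both cases the formula holds. □

### B.2 Proof of Lemma 5.2

If $\mathrm{TPP}\not\sim\mathrm{NTPP}$, take the formula $U\,[\mathrm{TPP}]\,W$.

Otherwise EC is equivalent to neither DC nor PO. Let $p_0$ be the contact point. Let $V_0$ be a triangle with vertex $p_0$ whose other two vertices lie strictly beyond the edge of $W_0$ through $p_0$. Choose $\eta$ so that a polygon within $\eta$ of $V_0$ neither contains nor is contained in a polygon within $\eta$ of $U_0$ or $W_0$. With Near given by Lemma 5.1 for $V_0$ and $\eta$, define

$$\mathrm{Arc}(U,W):\quad\exists V\ \bigl(\mathrm{Near}(V)\wedge V\,[\mathrm{EC}]\,U\wedge V\,[\mathrm{EC}]\,W\bigr).$$

Suppose this holds. By the choice of $\eta$, both relations are among DC, EC and PO, so both are EC. Thus $V$ meets $U$ and misses $\operatorname{int}W$, which gives $U\trianglelefteq W$.

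Suppose $U\ \mathrm{TPP}\ W$, and let $p$ be a vertex of $U$ on $\partial W$. As $U,W$ approach $U_0,W_0$, the point $p$ tends to $p_0$. Every outer unit normal of $W$ at $p$ tends to the unique outer unit normal of $W_0$ at $p_0$. So eventually $V=V_0+(p-p_0)$ satisfies Near and meets $W$ only in $p$. It is then externally connected to both $U$ and $W$. □

## C. PROOFS FOR SECTION 6

Membership in $\Pi^0_1$ was shown in Section 3.

### C.1 Proof of Theorem 6.1

For each triangle $T\in\mathcal N$, choose triangles $T^-$ and $T^+$ with $T^-\ \mathrm{NTPP}\ T$ and $T\ \mathrm{NTPP}\ T^+$, such that every polygon between them is within $\varepsilon_0$ of $T$. Choose $\varepsilon\le\varepsilon_0$ so that every polygon within $\varepsilon$ of $T$ is strictly between them.

Take the network of Proposition 4.8 for this $\varepsilon$. Given $n$, replace $P_c$ by $B(c)$, replace $P$ by $B(c/n)$, and replace every other variable by an e-literal.

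The database $D_n$ has an IRI $i_U$ and a triple $(i_U,\text{geometry},U)$ for each node $U$. It has a triple $(i_U,\text{next},i_W)$ for each arc. Its global constraint places each e-literal strictly between the two triangles chosen for its nominal polygon. The nominal polygons satisfy this constraint, so $D_n$ is consistent.

The query $q_0$ has an empty answer on $v(G)$ exactly when $U\trianglelefteq W$ for all arcs. Such a valuation is an $\varepsilon_0$-solution, so $n\in S$. Conversely, if $n\in S$, part 3 of Proposition 4.8 provides such a valuation. Hence $CERT(q_0,H_0,D_n)$ holds if and only if $n\notin S$. □

### C.2 Proof of Theorem 6.2

Use the same network and triangles. Replace $P_c$ by $B(c)$, but keep $P$ as an e-literal. The global constraint consists of the enclosures and of $U\trianglelefteq W$ for all arcs. Let _R1 be the variable that accompanies $P$ in its beam network. By Lemma 4.3 and Proposition 4.8, the possible values of _R1 are exactly the triangles $A(c/m)$ with $m\in S$.

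For rational $|t|,|t'|\le c$, we have $A(t)\trianglelefteq B(t')$ if and only if $t=t'$. To see the forward direction, note that every other arc of the beam network involves only one variable. So if $A(t)\trianglelefteq B(t')$, this pair is an $\varepsilon$-solution, and Lemma 4.3 makes the parameters equal.

Therefore the fire is certainly strictly inside $T=B(c/n)$ if and only if $n\notin S$. □

### C.3 Proof of Theorem 6.3

Both lower bounds use one reduction. Given a Boolean combination $\psi$ of constraints, take a fresh e-literal $u$, a fixed polygon $K$ and IRIs $s,p$. Put

$$D_\psi=\bigl(\{(s,p,u)\},\ \psi\vee u\ \mathrm{EQ}\ K\bigr),\qquad H=\{(s,p,K)\}.$$

Let $q$ have $(s,p,?R)$ as both template and pattern. Then $D_\psi$ is consistent, and $CERT(q,H,D_\psi)$ holds exactly when $\psi$ has no solution in polygons.

**Proof for part b).** Only finitely many contacts are formed by members of $\mathcal N$. Choose $\varepsilon_1\le\varepsilon_0$ so that Lemma 5.2 applies to all of them within distance $\varepsilon_1$. Take the formulae Near for $\varepsilon_1$ and the members of $\mathcal N$. Choose $\varepsilon\le\varepsilon_1$ so that each of these formulae holds within $\varepsilon$ of its nominal polygon.

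Take the network of Proposition 4.8 for $\varepsilon$. Conjoin Near for all variables and Arc for all arcs. Substitute $B(c)$ for $P_c$ and $B(c/n)$ for $P$, and turn all remaining variables, free or quantified, into distinct e-literals. Call the result $\psi_n$.

A solution of $\psi_n$ gives an $\varepsilon_1$-solution of the network, so $n\in S$. If $n\in S$, the tight $\varepsilon$-solution extends to a solution of $\psi_n$. The number of e-literals does not depend on $n$. The reduction above completes the proof.

**Proof for part a).** It suffices to prove the upper bound for RCC-5 and RCC-5′. Consider finitely many terms, that is, e-literals and constants. Suppose the e-literals are assigned convex polygons with *real* vertices and non-empty interiors.

We claim that these can be replaced by rational polygons without changing the class of any pair of terms. Moreover, the number of vertices can be bounded by a polynomial in the number of terms and the size of the constants.

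*RCC-5′.* The class of a pair is determined by the inclusions between its members and by whether they meet. List the following points:

- the vertices of all constants;
- three affinely independent points of each term;
- a common point of each intersecting pair;
- a point of $X\setminus Y$ whenever $X\not\subseteq Y$.

For each listed point $w$, choose a nearby rational point $w^*$ that lies in every constant containing $w$, with $w^*=w$ if $w$ is rational. This is possible because rational points are dense in every rational polyhedron. Put

$$X^*=\operatorname{conv}\{w^*\mid w\text{ is listed and }w\in X\}.$$

Constants are unchanged, and inclusions and intersections are preserved. Each $X^*$ lies in an arbitrarily small neighbourhood of $X$. So disjointness, non-inclusion and non-empty interiors are preserved when the perturbations are small.

*RCC-5.* The class of a pair is determined by the inclusions and by whether the interiors meet. List the following lines:

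- the edge lines of all constants and of a rational box containing all terms;
- a weakly separating line for each pair with disjoint interiors;
- whenever $X\not\subseteq Y$, a line strictly separating $Y$ from an interior point of $X$.

Represent each line by a pair $\pm h$ of affine functions, rational if the line is. Choose a nearby rational $h^*$ that is non-negative on every constant on which $h$ is, and non-positive on every constant on which $h$ is. These are finitely many rational linear inequalities on the coefficients, so the choice is possible. Take $h^*=h$ if $h$ is rational, and $(-h)^*=-h^*$. Put

$$X^*=\bigcap\bigl\{\{h^*\ge0\}\ \big|\ h\text{ is listed and }h\ge0\text{ on }X\bigr\}.$$

Constants are unchanged, and inclusions and disjointness of interiors are preserved. Any finitely many prescribed interior points of $X$ remain interior to $X^*$ when the perturbations are small. So overlap, non-inclusion and non-empty interiors are preserved. This proves the claim.

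*Membership in $\forall\mathbb R$.* Fix $q$, and consider the terms occurring in $D$, $q$ and $H$. The classes of all pairs determine, in polynomial time, whether a valuation satisfies $\phi$ and $H\not\subseteq[\![q]\!]_{v(G)}$. This test can be encoded by existentially quantified Boolean variables.

By the claim, a choice of classes is realized by a valuation if and only if it is realized by full-dimensional convex hulls of polynomially many real points. Each condition on such hulls has an existential definition of polynomial size:

- Inclusion and intersection are witnessed by convex combinations.
- Overlap and non-empty interior are witnessed by three non-collinear common points.
- Non-inclusion, disjointness and disjointness of interiors are witnessed by separating lines.

Hence the complement of the certainty problem is in $\exists\mathbb R$.

*Hardness.* Deciding whether a graph is the intersection graph of convex sets in the plane is $\exists\mathbb R$-complete [15]. Given a graph, let $\psi$ assert $X_i\,[\mathrm{DC}]\,X_j$ for distinct non-adjacent vertices, and its negation for adjacent ones.

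A solution of $\psi$ represents the graph, by the polygons in RCC-5′ and by their interiors in RCC-5. Conversely, take any representation and shrink each set to the hull of finitely many points that witness its intersections. Enclose each hull in the interior of a slightly larger rational polygon. Adjacent polygons then overlap and non-adjacent ones are disjoint, so $\psi$ holds in both languages. The reduction to $D_\psi$ gives $\forall\mathbb R$-hardness. □
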